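# A Team-Size-Dependent Optimality Threshold for Kinodynamic Tensor Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In geometric planning, roadmaps built with the single-robot PRM\* radius have an asymptotically optimal tensor product for every fixed number of robots. This work determines how far that principle extends to a class of robots with momentum. Each of $R$ robots obeys the same controllable linear affine dynamics, with unconstrained controls and a time-plus-energy cost. The largest controllability index $\nu\ge2$ is assumed to occur at least twice. For $n$ uniform samples per robot, cost radius $r$, and any feasible generic query, the tensor product is asymptotically optimal if and only if $nr^{D-(\nu-1)/R}\to\infty$, where $D$ depends only on the dynamics. Necessity holds for every local planner. For planar double integrators on such queries, roadmaps with $k=\lceil\log n\rceil$ nearest neighbors are asymptotically optimal for one robot. Yet with probability tending to one, every plan in the product of two of them costs at least $n^{1/5-o(1)}$. A team of $R$ such robots needs $k\gg n^{(R-1)/(6R-1)}$. A separate example shows that optimality also fails for robots that start and end at rest.

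## I. Introduction and Prior Work

A team of robots can be planned for by building one roadmap per robot and searching the product of these graphs [3], [4]. Dobson, Solovey, Shome, Halperin and Bekris [1] proved that the tensor product of PRM\* roadmaps [5] is asymptotically optimal (AO), and based the planner dRRT\* on this fact. Their connection radius does not depend on the number of robots, so each roadmap needs only $O(n\log n)$ edges. Later work treats other costs [2], finite sample sets [6] and parallel search [7], always for geometric motion.

The discussion in [1] suggests an extension to kinodynamic systems by way of the analysis of Schmerling, Janson and Pavone. For linear affine dynamics, a setting also studied in [9], that analysis shows that a radius of order $(\log n/n)^{1/D}$ suffices for one robot [8, Theorem IV.6]. The same exponent appears in recent work on differentially flat systems [10]. A critical radius is known for a single geometric robot [11]. No necessary and sufficient radius for kinodynamic tensor roadmaps appears to have been published.

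This work finds that radius under the assumptions of Section II. For generic queries it is

$$n^{-1/(D-(\nu-1)/R)}.$$

Hence the radius of [8] serves every fixed team, which confirms the suggestion of [1] at the level of the roadmap. No larger exponent than $1/D$ serves all teams. Moreover, for every $R$ there are roadmaps that are AO for $R$ robots, while the best plan for $R+1$ robots has a cost that grows polynomially with $n$.

The intuition is that a moving robot can neither wait nor cheaply change the duration of a short edge. An edge of cost $r$ fixes its duration to within about $r^\nu$, so there are about $r^{1-\nu}$ distinguishable durations. A robot has about $nr^D$ outgoing edges of each duration on average. All $R$ robots can therefore agree on a duration when $r^{1-\nu}(nr^D)^R$ is large.

The short-time estimates below are versions of the Gramian and perturbation estimates of [8]. The lower bound uses path counting as in first-passage percolation [12], and the upper bound uses the contour argument of oriented percolation [13]. Percolation was applied to roadmap radii in [11]. The new ingredient is the analysis of synchronization among roadmaps whose samples are shared by many composite vertices.

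## II. Problem Setup and Notation

Fix $R\ge1$. Each robot has a state $x\in\mathbb R^d$ and obeys

$$\dot x=f(x)+Bu,\qquad f(x)=Ax+b,$$

where $(A,B)$ is controllable and $u$ is any square-integrable control. Robot $i$ has a bounded open free space $\mathbb C_i^f$. The composite free space $\mathbb C^f\subset\prod_i\mathbb C_i^f$ is also open, so every collision-free trajectory has positive clearance.

A single-robot trajectory of duration $\theta$ costs $\theta+\|u\|_2^2$. This is the cost of [8], with the weight matrix absorbed into $B$. In a composite trajectory $\Sigma=(\sigma_1,\dots,\sigma_R)$ the robots share one duration and their costs are added:

$$c(\Sigma)=R\theta+\sum_i\|u_i\|_2^2 .$$

For a query $S=(s_1,\dots,s_R)$, $T=(t_1,\dots,t_R)$, let $c^*$ be the infimum cost of collision-free trajectories from $S$ to $T$. The query is *feasible* if $c^*<\infty$.

Let $U_j$ be the range of $[B,AB,\dots,A^{j-1}B]$, with $U_0=\{0\}$. Let $\nu$ be the least index with $U_\nu=\mathbb R^d$. Write $P_j$ for the orthogonal projection onto $W_j=U_j\cap U_{j-1}^\perp$, and set

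$$P=P_\nu,\qquad D=\sum_{j=1}^\nu j\dim W_j .$$

This $D$ is denoted $\tilde D$ in [8]. The following assumption is in force throughout.

**Assumption 1.** $\nu\ge2$ and $\dim W_\nu\ge2$. Equivalently, the largest controllability index is at least two and occurs at least twice.

For example, it holds when the control is the $\nu$-th derivative of a position in $\mathbb R^m$, with $\nu,m\ge2$. In that case $D=m\nu(\nu+1)/2$.

Since $PB=0$, every trajectory satisfies $\frac{d}{d\tau}Px=Pf(x)$, whatever the control. Call $x$ *drifting* if $Pf(x)\ne0$. For a double integrator this means nonzero velocity. As $PA$ maps onto $W_\nu$, the non-drifting states form an affine subspace $Z$ of codimension at least two. A query is *generic* if, for every $i$, the states $s_i$ and $t_i$ are distinct and drifting. Almost every query is generic.

Below, $\mu$ is Lebesgue measure and logarithms are natural. The letters $a$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, including $R$, but not on $n$, $r$, or the tolerance $\alpha$ introduced later. An event holds *a.a.s.* if its probability tends to one as $n\to\infty$.

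## III. Roadmaps for Composite Space Planning

Let $E_r(x)$ be the set of states that one robot can reach from $x$ at cost at most $r$, ignoring obstacles. The vertices of the roadmap $\mathbb G_i$ are $s_i$, $t_i$ and $n$ uniform samples from $\mathbb C_i^f$. All $Rn$ samples are independent. Two connection rules are considered:

- The *radius-$r$* rule joins $x$ to every other vertex in $E_r(x)$.
- The *$k$-nearest* rule joins $x$ to the $k$ other vertices that are cheapest to reach from $x$.

Edges are directed, and an edge is kept if a cheapest trajectory between its endpoints lies in $\mathbb C_i^f$.

The tensor product $\hat{\mathbb G}$ is defined as in [1]. Its vertices are tuples of roadmap vertices. It has an edge from $(v_i)$ to $(v_i')$ if, for each $i$, either $v_i=v_i'$ or $(v_i,v_i')$ is an edge of $\mathbb G_i$.

The stored edges have different durations, so a local planner must synchronize them. No restriction is placed on how it does so. A *step* is any composite trajectory of positive duration whose endpoints form an edge of $\hat{\mathbb G}$. A *plan* is a collision-free concatenation of steps from $S$ to $T$. Let $c_n\ge c^*$ be the infimum cost of plans, with $c_n=\infty$ if there are none. A lower bound on $c_n$ applies to every search of $\hat{\mathbb G}$ combined with every local planner.

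## IV. Analysis

This section first states the threshold and the cost estimates on its two sides. It then proves the lower and upper bounds and transfers them to the $k$-nearest rule.

### A. The Optimality Threshold of $\hat{\mathbb G}$

**Definition 1.** $\hat{\mathbb G}$ is *AO* for a query if, for every fixed $\epsilon>0$, $c_n\le(1+\epsilon)c^*$ a.a.s.

**Definition 2.** A collision-free trajectory from $S$ to $T$ is *regular* if its control is bounded and every robot is drifting at all times.

For a radius $r=r(n)$, put

$$\lambda=n\,r^{D-(\nu-1)/R}.$$

**Theorem 1.** *Under Assumption 1, let $R\ge1$ and fix a feasible generic query. The tensor product of radius-$r$ roadmaps is AO if and only if $\lambda\to\infty$.*

For $R\ge2$ define

$$\eta=\begin{cases}\lambda^{-R/(R-1)},&\lambda\le1,\\ \lambda^{-R/(dR-1)},&\lambda\ge1.\end{cases}$$

**Theorem 2.** *In the setting of Theorem 1, let $R\ge2$ and $r\log n\to0$.*

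1. *There is $a>0$ such that a.a.s. $c_n-c^*\ge a\min\{\eta^2,\,1/(r\log n)\}$.*
2. *If $\lambda\le1$ and $\eta r\to0$, then $c_n/\eta^2$ is bounded in probability.*
3. *If $\lambda\ge1$ and a regular trajectory attains $c^*$, then $(c_n-c^*)/\eta^2$ is bounded in probability.*

Here $Y_n$ is *bounded in probability* if $\limsup_n\Pr[Y_n>C]\to0$ as $C\to\infty$. Thus $\eta^2$ is the exact order of the excess cost in case 3, and also in case 2 whenever $\eta^2\le1/(r\log n)$.

**Theorem 3.** *Under Assumption 1, fix a feasible generic query and let $\log n\le k=o(n)$. The tensor product of $k$-nearest roadmaps is AO if and only if*

$$k/n^{\beta_R}\to\infty,\qquad\text{where}\quad \beta_R=\frac{(R-1)(\nu-1)}{DR-\nu+1}.$$

*If also $R\ge2$ and $k=O(\log n)$, then a.a.s. $c_n\ge n^{1/(D-\nu+1)-o(1)}$.*

**Remark.** Planar double integrators have $\nu=2$ and $D=6$, which gives the following thresholds.

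| Robots | $1$ | $2$ | $3$ | limit of large $R$ |
|---|---|---|---|---|
| Critical radius | $n^{-1/5}$ | $n^{-2/11}$ | $n^{-3/17}$ | $n^{-1/6}$ |
| Degree exponent $\beta_R$ | $0$ | $1/11$ | $2/17$ | $1/6$ |

Both bounds are expressed through one function of a control tolerance $\alpha>0$:

$$\Lambda(\alpha)=\frac{r^{1-\nu}}{\alpha}\Big(nr^D\min\{\alpha,\alpha^d\}\Big)^R=\lambda^R\min\{\alpha^{R-1},\alpha^{dR-1}\}.$$

For $R\ge2$, both exponents are at least one and $\Lambda(\eta)=1$. Hence

$$\Lambda(s\eta)\le s\ \text{ for } 0<s\le1,\qquad \Lambda(s\eta)\ge s\ \text{ for } s\ge1. \tag{1}$$

### B. Short Motions

For $0<h\le1$, let $\Delta_h=\sum_jh^jP_j$ and $|z|_h=|\Delta_h^{-1}z|$. A unit ball of this norm has volume proportional to $h^D$, and

$$\max\{|z|/h,\ |Pz|/h^\nu\}\le|z|_h\le|z|/h^\nu. \tag{2}$$

The next lemma is proved in Appendix A.

**Lemma 1.** *There are constants $K\ge1$ and $C$ for which the following hold for all $0<h\le1$.*

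*(i) A single-robot trajectory of duration $\tau\le1$ that starts in $\mathbb C_i^f$ stays within $C(\tau+\sqrt\tau\|u\|_2)$ of its start. If its cost is $J\le1$, it stays within $KJ$.*

*(ii) If $\dot z=Az+Bv$ on $[0,\tau]$ and $\tau\le4h$, then $|z(\tau)|_h\le C(|z(0)|_h+\|v\|_2/\sqrt h)$.*

*(iii) For $\tau\in[h,3h]$, the system $\dot z=Az+Bv$ can be steered from any $z$ to any $z'$ in time $\tau$ with $\|v\|_\infty\le C|z'-e^{A\tau}z|_h$.*

**Lemma 2.** *For small $r$, uniformly over $x$ in a compact set of drifting states, $\mu(E_r(x))=\Theta(r^{D-\nu+1})$. For such $r$ and $x$, and all $p\in\mathbb R^d$ and $\alpha>0$,*

$$\int_{E_r(x)}e^{-|y-p|_r^2/\alpha^2}\,dy\le Cr^D\min\{\alpha,\alpha^d\}. \tag{3}$$

*Every state $x$, drifting or not, satisfies $\mu(E_r(x))\ge ar^D$ for small $r$.*

*Proof.* Let $y_j$ be the state reached from $x$ with zero control at time $jr^\nu$, for $0\le j\le r^{1-\nu}$. Along this motion the derivative of the $P$-component is $Pf(x)+O(r)$. So (2) gives $|y_j-y_{j'}|_r\ge a|j-j'|$.

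By Lemma 1(ii) and (2), the $|\cdot|_r$-balls of radius $C$ around the $y_j$ cover $E_r(x)$. Conversely, apply Lemma 1(iii) with $h=r/6$. If $jr^\nu\in[r/6,r/2]$, every point in a ball of small constant radius around $y_j$ is reached with $|u|\le1$, hence at cost at most $r$. These small balls are disjoint, which proves the volume estimate. A single such ball exists for every $x$, which proves the last assertion.

For $\alpha\le1$, (3) follows by integrating over all of $\mathbb R^d$. For $\alpha>1$, the covering and the spacing of the $y_j$ show that the part of $E_r(x)$ with $|y-p|_r\le s$ has volume at most $C(1+s)r^D$. Summing over shells of width $\alpha$ gives (3). ∎

### C. Lower Bound

Fix drifting states $x_i\in\mathbb C_i^f$, and define the linear functionals

$$\pi_i(y)=\langle Pf(x_i),y\rangle/|Pf(x_i)|^2 .$$

Along any trajectory, $\pi_i$ changes at rate $\pi_i(f(y))$, which equals $1$ at $y=x_i$. Choose $\rho\le1$ so that $|y-x_i|\le4\rho$ implies $y\in\mathbb C_i^f$ and $\frac12\le\pi_i(f(y))\le2$. Let $\mathcal B(s)$ be the product of the closed Euclidean balls of radius $s$ around the $x_i$. Put $\gamma=\rho/K$ and assume $r\le\gamma$.

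A step is *local* if it stays in $\mathcal B(3\rho)$. A *run of length $L$* is a concatenation of $L$ local steps, each of which ends at a tuple of samples.

**Claim 1.** *Between the endpoints of a step that starts in $\mathcal B(3\rho)$, each robot is displaced by at most $Kr$ and no $\pi_i$ decreases. A local step strictly increases every $\pi_i$ and lasts at most $4r$. A non-local step that starts in $\mathcal B(2\rho)$ costs more than $\gamma$.*

*Proof.* The two endpoints of robot $i$ either coincide or are joined by a trajectory of cost at most $r$. That trajectory lasts at most $r$ and stays within $Kr\le\rho$ of its start. So $\pi_i$ changes by an amount in $[0,2r]$. A local step of duration $\tau$ increases $\pi_i$ by at least $\tau/2$, whence $\tau\le4r$. The last assertion is Lemma 1(i). ∎

The main estimate says that runs cannot follow a prescribed control closely.

**Lemma 3.** *For each $M$ there is $C_1$ with the following property. Let $r$ be small, let $0<\alpha\le r^{1-\nu}$, and fix a composite control $\bar u$ on $[0,\infty)$ with $\|\bar u\|_\infty\le M$. The probability that some run of length $L$, started at time $0$, has a control $u$ with*

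$$\int|u-\bar u|^2\le\alpha^2rL$$

*over its duration is at most $(n+2)^R\,(C_1\Lambda(\alpha))^L$.*

*Proof.* Take such a run, with vertex times $0=\tau_0<\dots<\tau_L$ and vertices $(v_{j,1},\dots,v_{j,R})$. By Claim 1, the states $v_{0,i},\dots,v_{L,i}$ are distinct, and $v_{j,i}\in E_r(v_{j-1,i})$.

Round each $\tau_j$ down to a multiple $\hat\tau_j$ of $\kappa=\alpha r^\nu\le r$. The rounded increments lie in $[0,5r]$, so there are at most $(6r/\kappa)^L$ rounded sequences.

Let $\Phi^i_{\tau,\tau'}$ be the flow from time $\tau$ to time $\tau'$ under $\bar u_i$, and put

$$e_{j,i}=\big|v_{j,i}-\Phi^i_{\hat\tau_{j-1},\hat\tau_j}(v_{j-1,i})\big|_r .$$

With unrounded times, Lemma 1(ii) bounds this quantity by $C\|u_i-\bar u_i\|_{L^2[\tau_{j-1},\tau_j]}/\sqrt r$. The flow is Lipschitz in both times, with a constant depending on $M$. By (2), rounding adds at most $C\kappa/r^\nu=C\alpha$. Therefore

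$$\sum_{j,i}e_{j,i}^2\le C_2\alpha^2L \tag{4}$$

for a constant $C_2$.

Now fix the rounded times and the labels of all the vertices. There are at most $(n+2)^Rn^{RL}$ choices of labels. The labels of each robot are distinct, so the $RL$ states with $j\ge1$ are independent uniform samples, given the initial vertex. The indicator of (4) is at most $e^{C_2L}\prod_{j,i}\exp(-e_{j,i}^2/\alpha^2)$. Integrate out the samples from last to first using (3), keeping the constraints that the vertices lie in $\mathcal B(3\rho)$ and that $v_{j,i}\in E_r(v_{j-1,i})$. This bounds the probability for the fixed choice by

$$e^{C_2L}\big(Cr^D\min\{\alpha,\alpha^d\}\big)^{RL}.$$

A union bound over rounded times and labels finishes the proof. ∎

Take $\bar u=0$ and $L_0=\lceil(R+1)\log n\rceil$. If $\alpha\le r^{-1/2}$ and $\Lambda(\alpha)\le1/(eC_1)$, Lemma 3 shows that a.a.s.

$$\text{every run of length } L_0 \text{ costs more than } \alpha^2rL_0. \tag{5}$$

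**Lemma 4.** *For a feasible generic query there are $a_0\in(0,1]$ and $a>0$ such that the following hold a.a.s., provided that $r\log n\to0$ and $\Lambda(\alpha)\le a_0$.*

*(i) If $\alpha\le r^{-1/2}$, then $c_n\ge a\min\{\alpha^2,1/(r\log n)\}$.*

*(ii) If $n^{-2}\le\alpha\le1$, then $c_n\ge c^*+a\alpha^2$.*

*Proof.* Take $x_i=s_i$. Shrink $\rho$ so that $\mathcal B(4\rho)\subset\mathbb C^f$ and $|t_i-s_i|>4\rho$ for all $i$. Call a step of a plan *early* if it and all its predecessors start in $\mathcal B(\rho)$.

By Claim 1 there are at least $\gamma/r$ early steps, and no $\pi_i$ decreases from one of their vertices to the next. An early local step therefore cannot bring robot $i$ to $s_i$, and $t_i$ is too far away. So consecutive early local steps form a run.

(i) The early steps contain $\lfloor\gamma/(rL_0)\rfloor$ disjoint blocks of $L_0$ consecutive steps. Each block either contains a non-local step or is a run. By Claim 1 and (5), it costs at least $\min\{\gamma,\alpha^2rL_0\}$. Summing over the blocks proves (i).

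(ii) It suffices to consider plans of cost at most $J_0=c^*+1$. Such a plan has at most $J_0/\gamma$ non-local early steps, and these displace each robot by $O(r)$ in total. All early steps together displace some robot by more than $\rho$. Hence one of the boundedly many maximal runs of early steps displaces a robot by at least a positive constant.

By Lemma 1(i), this run lasts at least a constant time $\theta_0\in(0,1]$. Decrease $\theta_0$ so that a control with $\|u\|_2^2\le J_0$ moves no robot farther than $\rho$ in time $\theta_0$. Shift time so that the run starts at $0$. Its first $L=\lfloor\theta_0/(4r)\rfloor$ steps lie in $[0,\theta_0]$.

Let $H$ be the finite-dimensional space of composite controls on $[0,\theta_0]$ whose components have the form $B^\top e^{-A^\top\tau}\xi_i$, with $\xi_i\in\mathbb R^d$. Let $u^H$ be the orthogonal projection onto $H$ of the plan's control $u$, restricted to $[0,\theta_0]$. Then

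$$\int_0^{\theta_0}e^{-A\tau}B(u_i-u_i^H)\,d\tau=0,$$

so both controls reach the same state at time $\theta_0$. Since $\|u^H\|_2^2\le J_0$, the motion under $u^H$ stays in $\mathcal B(2\rho)$. Substituting it for the original piece gives a collision-free trajectory from $S$ to $T$. By Pythagoras' theorem, the plan therefore costs at least $c^*+\|u-u^H\|_2^2$.

The ball of radius $\sqrt{J_0}$ in $H$ is bounded in the supremum norm. It has an $L^2$-net of mesh $\frac12\alpha\sqrt{rL}$ with $O(\alpha^{-dR})=n^{O(1)}$ elements. Apply Lemma 3 to each element, extended by zero, and take $a_0\le1/(eC_1)$. The total failure probability is at most $n^{O(1)}e^{-L}$, which tends to zero because $r\log n\to0$.

Outside the failure event, $u$ is farther than $\alpha\sqrt{rL}$ from every net element. So $\|u-u^H\|_2\ge\frac12\alpha\sqrt{rL}\ge a\alpha$. ∎

*Proof of necessity in Theorem 1.* If $\lambda\not\to\infty$, pass to a subsequence on which $\lambda$ is bounded. There $r\log n\to0$, and $\Lambda(\alpha)\le a_0$ for a small constant $\alpha$. Lemma 4(ii) shows that $\hat{\mathbb G}$ is not AO. ∎

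*Proof of Theorem 2, part 1.* Let $g=\min\{\eta^2,1/(r\log n)\}$. By (1), Lemma 4(i) applies with $\alpha=a_0\min\{\eta,r^{-1/2}\}$ and gives $c_n\ge ag$. For large $n$, $\lambda\le n$ and so $\eta\ge1/n$. Thus Lemma 4(ii) applies with $\alpha=a_0\min\{\eta,1\}$ and gives $c_n-c^*\ge a\min\{g,1\}$. Use the first bound when $ag\ge2c^*$ and the second otherwise. ∎

### D. Upper Bound

The following perturbation statement is proved in Appendix B.

**Claim 2.** *For a feasible generic query and any $\epsilon>0$, some regular trajectory costs less than $c^*+\epsilon$.*

**Lemma 5.** *Let $\Sigma$ be regular, with duration $\theta$ and control $u^\circ$, and let $\delta>0$. There are constants $C$ and $\Lambda_0$, with $C$ independent of $\delta$, such that the following holds. Suppose that $r\to0$, $\alpha r\to0$ and $\Lambda(\alpha)\ge\Lambda_0$. Then for large $n$, with probability at least $1-\delta$, some plan has duration $\theta$ and a control $u$ with $\|u-u^\circ\|_\infty\le C\alpha$.*

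*Proof.* The proof surrounds $\Sigma$ with parallel lanes and looks for a path through them. Every robot is offset in every lane other than the central one. This makes different parts of the construction use different samples.

*Lanes.* Put $\zeta=\min\{\alpha,1\}$. Choose an even integer $N$ so that $h=\theta/(2N)$ lies in $[r/(2K_1),\,r/K_1]$. The constant $K_1$ is fixed below.

The function $w_i=Pf(\sigma_i)$ is Lipschitz and does not vanish. Since $\dim W_\nu\ge2$, there is a Lipschitz unit vector field $e_i(\tau)\in W_\nu$ orthogonal to $w_i(\tau)$. One can start from any orthogonal unit vector and solve $\dot e_i=-\langle e_i,\dot{\hat w}_i\rangle\hat w_i$, where $\hat w_i=w_i/|w_i|$. For integers $|l|\le N$, define lane $l$ by

$$p_i(\tau,l)=\sigma_i(\tau)+l\zeta h^\nu e_i(\tau).$$

*Steering.* Suppose that $\tau'-\tau\in[h,3h]$ and $|l-l'|\le1$. Let $x$ and $x'$ be within $|\cdot|_h$-distance $\omega$ of $p_i(\tau,l)$ and $p_i(\tau',l')$, respectively. Since $|l|h\le\theta$,

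$$\big|l'e_i(\tau')-l\,e^{A(\tau'-\tau)}e_i(\tau)\big|\le1+C|l|h\le C .$$

The deviation from $\sigma_i$ obeys the homogeneous system of Lemma 1. By (2) and Lemma 1(ii) and (iii), robot $i$ can move from $x$ at time $\tau$ to $x'$ at time $\tau'$ with

$$\|u_i-u_i^\circ\|_\infty\le C(\omega+\zeta). \tag{6}$$

This $C$ does not depend on $K_1$. For $\omega\le1$ the motion costs $O(h)$. Fix $K_1$ so that this cost is at most $r$.

*Disjoint cells.* Call the multiples of $\zeta h^\nu$ in $[0,\theta]$ *ticks*. For any two times and lanes,

$$\begin{aligned}P\big(p_i(\tau',l')-p_i(\tau,l)\big)={}&(\tau'-\tau)w_i(\tau)+(l'-l)\zeta h^\nu e_i(\tau)\\&+O\big((|\tau'-\tau|+h)\,|\tau'-\tau|\big).\end{aligned}$$

The first two terms are orthogonal. So there are constants $\theta_1>0$ and $a_1\in(0,1]$ with the following property for small $h$. If $(\tau,l)\ne(\tau',l')$, where $\tau,\tau'$ are ticks and $|\tau-\tau'|\le\theta_1$, then

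$$|p_i(\tau',l')-p_i(\tau,l)|_h>2a_1\zeta .$$

Define the *cell* of $(i,\tau,l)$ as the $|\cdot|_h$-ball of radius $a_1\zeta$ around $p_i(\tau,l)$. The cells of one robot over a time span $\theta_1$ are disjoint. All cells lie within $O(h)$ of $\sigma_i$, and so in $\mathbb C_i^f$.

*Sites.* A *site* is a pair $(j_1,j_2)\in\{0,\dots,N/2\}^2$. It has layer $j=j_1+j_2$ and lane $l=j_1-j_2$. The corner sites in layers $0$ and $N$ represent $S$ at time $0$ and $T$ at time $\theta$, and are declared open.

Every other layer $j$ has the time window $[(2j-\frac12)h,(2j+\frac12)h]$. Divide its ticks into *slots* of $\lceil\alpha\rceil$ consecutive ticks, discarding any remainder. A slot spans at most $\alpha h^\nu$ time. Since $\zeta\lceil\alpha\rceil\le2\alpha$ and $\alpha r\to0$, a window has at least $ar^{1-\nu}/\alpha$ slots. For one robot and one lane, the cells of a slot have total volume at least $ar^D\min\{\alpha,\alpha^d\}$.

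Split the layers into a constant number $F$ of groups, each spanning at most $\theta_1$ time. Give each robot and group an independent uniform Poisson process on $\mathbb C_i^f$ with mean size $n/(2F)$. A.a.s. no robot receives more than $n$ points in total. So the processes can be coupled with the roadmaps to be subsets of the samples a.a.s.

A site is *open* if its window has a slot in which every robot has a Poisson point, from the site's group, in a cell of the site's lane. By disjointness, these events are independent across slots and sites. For one slot the probability is at least $a\min\{1,\,nr^D\min\{\alpha,\alpha^d\}\}^R$. Hence a site is closed with probability at most

$$\exp\big(-a\min\{r^{1-\nu}/\alpha,\ \Lambda(\alpha)\}\big).$$

This is arbitrarily small for large $\Lambda_0$ and $n$. By Appendix C, with probability at least $1-\delta/2$ there is a path of open sites from corner to corner that increases one coordinate by one at each move.

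*The plan.* At each intermediate site of this path, select a successful slot and one sample $v_{j,i}$ per robot. Let $\tau_{j,i}$ be the tick of that sample's cell, and let $\tau_j$ be the first tick of the slot. At the two corners, use the query states and the times $0$ and $\theta$. Times in consecutive layers differ by an amount in $[h,3h]$.

First apply (6) with each robot's own times $\tau_{j,i}$ and $\omega\le1$. This gives $v_{j+1,i}\in E_r(v_{j,i})$. By Lemma 1(i), the cheapest connection stays within $O(r)$ of $\sigma_i$ and is collision-free. So the selected tuples form a walk in $\hat{\mathbb G}$.

Now apply (6) with the common times $\tau_j$. The lanes are uniformly Lipschitz and $|\tau_{j,i}-\tau_j|\le\alpha h^\nu$, so (2) allows $\omega=C\alpha$. This yields synchronized steps with $\|u-u^\circ\|_\infty\le C\alpha$. The resulting trajectory stays within $O(h+\alpha h)=o(1)$ of $\Sigma$, so it is collision-free. ∎

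*Proof of sufficiency in Theorem 1.* Replacing $r$ by $\min\{r,n^{-1/D}\}$ only removes edges and preserves $\lambda\to\infty$, so assume $r\to0$. For every fixed $\alpha>0$, $\Lambda(\alpha)\to\infty$. Apply Lemma 5, with $\alpha$ small and $\delta$ arbitrary, to the trajectory of Claim 2. ∎

The steps in this last proof cost $O(r)$ each. By Lemma 1(i), replacing each one by the cheapest synchronized connection keeps the plan collision-free. So the standard optimal local planner attains the threshold.

*Proof of Theorem 2, parts 2 and 3.* Given $\delta$, take $\alpha=\max\{\Lambda_0,1\}\,\eta$. By (1), Lemma 5 applies. In part 2, $\eta\ge1$, so tracking any regular trajectory costs $O(\eta^2)$.

In part 3, track the optimal trajectory. Because $\mathbb C^f$ is open, the control $u^\circ+s(u-u^\circ)$ solves the query for all small $|s|$. Optimality forces $\langle u^\circ,u-u^\circ\rangle=0$. The excess cost is thus $\|u-u^\circ\|_2^2=O(\eta^2)$. ∎

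### E. Nearest-Neighbor Roadmaps

*Proof of Theorem 3.* Let $\bar r=(k/n)^{1/(D-\nu+1)}$, which tends to zero. Fix a compact set of drifting states in $\mathbb C_i^f$. For $x$ in this set and fixed $s$, Lemma 2 shows that $E_{s\bar r}(x)$ contains $\Theta(s^{D-\nu+1}k)$ samples in expectation.

Since $k\ge\log n$, Chernoff bounds and a union bound give constants $a'$ and $C'$ with the following property a.a.s. For every vertex $x$ in the compact set, $E_{a'\bar r}(x)$ contains fewer than $k$ other vertices, and $E_{C'\bar r}(x)$ contains at least $k$. So the edges leaving $x$ include those of the radius-$a'\bar r$ roadmap and are among those of the radius-$C'\bar r$ roadmap.

Lemma 5 uses only edges that leave a small compact neighborhood of a regular trajectory. Section IV-C uses only edges that leave $\mathcal B(3\rho)$. Both arguments therefore apply with $r=\Theta(\bar r)$. For such $r$, $\lambda$ is of the order of a fixed positive power of $k/n^{\beta_R}$. This proves the equivalence.

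If $R\ge2$ and $k=\Theta(\log n)$, then $\eta=\Theta(\bar r^{1-\nu}k^{-R/(R-1)})$. The minimum in part 1 of Theorem 2 is then of order $1/(\bar r\log n)=n^{1/(D-\nu+1)-o(1)}$. ∎

## V. A Rest-to-Rest Example

Robots that start and end at rest can avoid synchronizing by taking turns. This section shows that the resulting loss can still be large.

Consider double integrators in $\mathbb R^m$ with $m\ge2$, so that $\beta_R=(R-1)/(3mR-1)$. Each robot must move one unit of distance, from rest to rest. Doing so in time $\theta$ requires energy $12/\theta^3$. Put $c_0=\min_\theta(\theta+12/\theta^3)$ and $J_0=R^2c_0$.

The trajectories from $s_i$ of cost at most $J_0$ stay in a compact set $\mathcal K_i$. Let $\mathbb C_i^f$ be an open box containing $\mathcal K_i$. Place the robots so far apart that $\mathbb C^f=\prod_i\mathbb C_i^f$. Then $c^*=Rc_0$.

**Theorem 4.** *In this instance, let $1\le q<R$ be an integer, and use $k$-nearest roadmaps with $\log n\le k=o(n^{\beta_{q+1}})$. For every $\epsilon>0$, a.a.s.*

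$$c_n\ge(1-\epsilon)(R/q)^{3/4}c^* .$$

In particular, $k=\lceil\log n\rceil$ loses a factor of at least $R^{3/4}-o(1)$, although the robots never interact.

*Proof.* Only plans of cost at most $J_0$ need to be considered. By the last assertion of Lemma 2 and a Chernoff bound, a.a.s. all edges leaving $\mathcal K_i$ have cost $o(1)$. So the two endpoints of every step are at distance $o(1)$.

Fix a small speed $v_0>0$. A robot is *fast* in a step if its speed at the start is at least $v_0$. A step is *crowded* if at least $q+1$ robots are fast.

For each set of $q+1$ robots, consider their joint states in the sets $\mathcal K_i$ with all speeds at least $v_0$. Cover this compact set by finitely many neighborhoods $\mathcal B(\rho)$ from Section IV-C. Let $\gamma_0>0$ be smaller than $v_0/K$ and than every associated constant $\gamma$. Call a step *cheap* if it costs at most $\gamma_0$. Only $O(1)$ steps are not cheap.

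*Cheap crowded steps have total duration $o(1)$.* Fix one of the neighborhoods and restrict the plan to its $q+1$ robots. By Section IV-E, the results of Section IV-C apply to this subteam with $r=C'\bar r$, and its value of $\lambda$ tends to zero. So (5) holds for some $\alpha\to\infty$.

The query states are not drifting, so consecutive local steps form a run. By Claim 1, a step that starts in $\mathcal B(\rho)$ is the first of $L_0$ steps that all start in $\mathcal B(2\rho)$. Together these cost at least $\min\{\gamma,\alpha^2rL_0\}$. Selecting disjoint blocks greedily shows that only

$$O\big(L_0+1/(\alpha^2r)\big)=o(1/r)$$

steps start in $\mathcal B(\rho)$. The cheap ones among them are local and last at most $4r$ each. Summing over the finitely many neighborhoods proves the assertion.

Let $\theta$ be the duration of the plan, and let $\theta_i$ be the total duration of the cheap steps in which robot $i$ is fast. It follows that $\sum_i\theta_i\le q\theta+o(1)$.

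*Energy of one robot.* Take the velocity component of robot $i$ along its required displacement, subtract $2v_0$, and let $y$ be the positive part. By Lemma 1(i), $y$ vanishes during cheap steps in which the robot is not fast. The steps that are not cheap change $y$ and the position by a net total of $o(1)$.

Concatenate the cheap steps in which the robot is fast. This gives a function $y$ on $[0,\theta_i]$ with $|\dot y|\le|u_i|$ between jumps. Its jumps, including those from and to zero at the two ends, total $o(1)$. Also $\int y\ge1-2v_0J_0-o(1)$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_0^{\theta_i}y\,d\tau=\int(\theta_i/2-\tau)\,dy\le\sqrt{\theta_i^3/12}\;\|u_i\|_2+o(1).$$

So $\|u_i\|_2^2\ge12\chi^2/\theta_i^3$, where $\chi=1-2v_0J_0-o(1)$. The plan therefore costs at least

$$\sum_i\Big(\frac Rq\,\theta_i+\frac{12\chi^2}{\theta_i^3}\Big)-o(1)\ \ge\ (R/q)^{3/4}\chi^{1/2}Rc_0-o(1).$$

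Taking $v_0$ small completes the proof. ∎

## VI. Discussion

For the systems and generic queries considered here, optimality of the individual roadmaps does not imply optimality of their tensor product. Each additional robot raises the required radius and degree by a power of $n$, and Theorems 1 and 3 give these powers exactly.

The lower bounds concern roadmaps that select edges by cost, and plans in which all robots pass vertices simultaneously. They do not cover roadmaps designed around a common edge duration, or planners that coordinate separately timed trajectories, such as [14]. The upper bounds show that good plans exist in $\hat{\mathbb G}$, and say nothing about the time a search needs to find them. The thresholds for non-generic queries, for $\dim W_\nu=1$, and for teams with mixed dynamics are not determined here.

## Appendix

### A. Proof of Lemma 1

Part (i) follows from Grönwall's inequality, together with $\int|u|\le\sqrt\tau\|u\|_2\le J/2$ and $\tau\le J$.

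For the other parts, put $y(s)=\Delta_h^{-1}z(hs)$. The range of $B$ is $W_1$, and $AU_j\subset U_{j+1}$. Hence

$$y'=A_hy+Bv(hs),\qquad A_h=h\Delta_h^{-1}A\Delta_h=\sum_{i\le j+1}h^{1+j-i}P_iAP_j .$$

The matrix $A_h$ is a polynomial in $h$, so it is bounded on $[0,1]$. Grönwall's inequality gives (ii).

For $h>0$, the pair $(A_h,B)$ is similar to $(hA,hB)$ and is controllable. For $h=0$, the identity $U_{j+1}=U_j+AW_j$ shows that $A_0=\sum_jP_{j+1}AP_j$ maps $W_j$ onto $W_{j+1}$. So $(A_0,B)$ is controllable as well.

The controllability Gramian of $(A_h,B)$ at horizon $s$ is therefore continuous and invertible on the compact set $(h,s)\in[0,1]\times[1,3]$. Its inverse is uniformly bounded, and the minimum-energy control satisfies (iii). ∎

### B. Proof of Claim 2

Take a collision-free trajectory from $S$ to $T$ with duration $\theta$ and cost below $c^*+\epsilon$. Small $L^2$ changes of the control preserve the clearance and the cost bound. Approximate the control by a smooth one, and correct the final state with the minimum-energy control, which is smooth and small. The trajectory may thus be assumed smooth.

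Since $s_i,t_i\notin Z$, there is $\theta'\in(0,\theta/2)$ such that $\sigma_i$ avoids $Z$ on $[0,\theta']$ and on $[\theta-\theta',\theta]$. For $\xi\in\mathbb R^d$, controllability gives a change of control of supremum norm $O(|\xi|)$, supported on these two intervals, that keeps both endpoints and turns the middle part into $\sigma_i(\tau)+e^{A\tau}\xi$. This middle part meets $Z$ only if

$$\xi\in\{e^{-A\tau}(z-\sigma_i(\tau)):\ z\in Z,\ \theta'\le\tau\le\theta-\theta'\}.$$

That set is a smooth image of a set of dimension at most $d-1$, so it has measure zero. Choose a sufficiently small $\xi$ outside it for each robot. The two end intervals still avoid $Z$, and the resulting trajectory is regular. ∎

### C. Crossing a Square

Let the sites of $\{0,\dots,N/2\}^2$ be closed independently, each with probability at most $p$, and let the southwest and northeast corners be open. It is shown here that the probability of having no open north-east path between these corners tends to zero with $p$, uniformly in $N$.

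Draw each site as a unit square, and call it *reached* if an open north-east path leads to it from the southwest corner. Suppose that the northeast corner is not reached. The interface between reached and unreached squares then contains a self-avoiding path from the left or top side to the bottom or right side, with reached squares on its right.

This path starts above the diagonal and ends below it. So at least half of its $s$ segments point east or south. The square to the left of such a segment lies immediately north or east of a reached square, and must be closed. Each closed square accounts for at most two of these segments. The path therefore determines at least $s/4$ closed sites.

A path of length $s$ that crosses the diagonal has at most $2s$ possible starting points and at most $3^s$ continuations. The failure probability is at most $\sum_{s\ge1}2s\,3^sp^{s/4}$, which tends to zero with $p$. ∎
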